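# SALT: Communication-free Learning of Smooth Graph Signals at a Logarithmic Price via Anchored Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to learn on a large graph is to give each of $K$ devices a subgraph and let it train alone. We determine what this costs in the standard model of homophily, in which a signal of small Laplacian energy is observed in Gaussian noise. Our method is subgraph-level anchored local training (SALT). Given a connected undirected weighted graph on $N$ nodes and device budgets totalling $(1+\varepsilon)N$ nodes, it draws a random cover by induced subgraphs without seeing any label. Each device then fits spectral models to its own data. For fixed $\varepsilon$ and known noise variance $\sigma^2$, the worst-case expected squared error is at most $O(\log K)$ times the centralized minimax risk on the same graph, plus $O(\sigma^2K)$. This holds at all smoothness levels simultaneously, whether or not the graph has small cuts. For equal budgets, the additive term is necessary on every graph, and the factor $\log K$ is necessary on hypercubes. If devices may synchronize, the same covers solve Laplacian systems to expected relative error $\alpha$ in $O(\log K\log(1/\alpha))$ rounds.

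## I. Introduction

Learning on graphs usually rests on the premise that adjacent nodes have similar labels. Label propagation, spectral regression and many Graph Neural Networks (GNNs) exploit it by pooling information along edges. Pooling becomes expensive when the graph is spread over small devices with poor links between them.

SUGAR, due to Xue, Yang, Yang and Marculescu [1], removes the links altogether. It partitions the graph, enlarges the parts if memory remains, and trains one independent model per device. On three benchmarks, accuracy falls by less than five points even with 128 devices.

The analysis in [1] bounds the error by the distance between the normalized adjacency matrix and its block-diagonal approximation. This cannot explain success on general graphs, since every balanced partition of an expander cuts a constant fraction of the edges. The convergence theorem in [1] averages over partitions, but its concentration step presupposes that the average is unbiased, which is not true in general.

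We ask the statistical question directly: *how much worse must $K$ isolated devices be than the best centralized estimator on the same graph?* Our contributions are as follows.

- We prove a decomposition theorem for all connected undirected weighted graphs. The graph has a random cover by small subgraphs on whose cores every signal equals a constant plus a locally supported function. For fixed memory slack, the expected total energy of these functions is $O(\log K)$ times that of the signal.
- We deduce that isolated devices attain the centralized minimax risk for Laplacian-smooth signals, up to a factor $O(\log K)$ and an additive $O(\sigma^2K)$. The factor does not depend on the size, degrees, weights or spectrum of the graph.
- We prove matching worst-case lower bounds for equal budgets. They hold even if all devices storing a node pool their data to predict it.
- We show that, with synchronization, subgraph solves and one system with $O(K)$ unknowns reduce the expected error in a Laplacian system by a factor $1-\Omega(1/\log K)$ per round.

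The local models are spectral, and we do not claim to reproduce the output of a given nonlinear GNN. As in [1], the partitioner sees the whole graph. The constants are large, and we report no experiments.

Section II reviews earlier work. Section III presents the method and its guarantees, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. Related Work

Three lines of research are relevant.

### A. Training on subgraphs

Cluster-GCN [2] forms mini-batches from graph clusters. Ramezani et al. [3] identify a residual error caused by ignored cut edges and remove it with corrections on a server. CoFree-GNN [4] duplicates nodes to avoid exchanging embeddings, and Grappa [5] exchanges only gradients. These works aim to imitate full-graph training. Our benchmark is the minimax risk, and our devices exchange nothing during estimation.

### B. Partition-based regression

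Tandon et al. [6], Mücke [7] and Carratino et al. [8] prove rates for kernel regression on the cells of a partition. Their guarantees depend on how well the partition suits the kernel, for instance on the sum of the local effective dimensions. We construct, on every graph, covers that control both local dimension and local smoothness.

Pilavcı et al. [9] show that averaging over the trees of a random spanning forest gives an unbiased estimate of the Tikhonov filter. Those trees obey no memory budget, and their expected number can be linear in $N$.

### C. Spectral partitioning and domain decomposition

Higher-order Cheeger inequalities [10] localize the first $k$ eigenfunctions with a loss that grows with $k$. Kwok et al. [11, Lemma 3.1] approximate one given signal by a step function that depends on the signal. Our cover depends on neither the signal nor $k$, and the loss depends only on the number of devices and the memory slack.

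The proof borrows several ideas:

- Gaussian thresholding comes from small-set separators [12] and their buffered version by Makarychev, Makarychev, Shan and Vijayaraghavan [13], which is the closest in technique.
- The anchors form a density net in the sense of Chan, Dinitz and Gupta [14].
- Random partitions of unity at a variable scale go back to Lee and Naor [15].
- The passage from metric decompositions to one distribution follows Räcke [16], here with matrix multiplicative weights [17].

Our solver is the classical two-level additive Schwarz method [18]. Its usual analysis needs geometric assumptions. Robust variants [19] replace them with a coarse space whose dimension depends on the problem. We choose the subdomains so that $O(K)$ coarse functions always suffice.

## III. Our Proposed Method

### A. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with node set $\mathcal V$, $N=|\mathcal V|\ge2$, and positive edge weights $w_{uv}$. Its Laplacian $L$ defines the energy
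$$\mathcal D(x)=x^\top Lx=\sum_{\text{edges }uv}w_{uv}(x_u-x_v)^2 .$$
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we set $\lambda_{N+1}=\infty$. The principal submatrix on $S\subseteq\mathcal V$ is $L_S$. It is determined by the subgraph induced on $S$ and the original weighted degrees. Throughout, $C$ denotes an absolute constant that may change between occurrences.

We observe $y\sim\mathcal N(x,\sigma^2I)$ with $\sigma>0$ known. The centralized minimax risk at smoothness $\gamma$ is
$$\mathcal R^*(\gamma)=\inf_{\hat x}\ \sup_{\mathcal D(x)\le\gamma}\mathbb E\|\hat x-x\|^2 .$$

There are $K\ge2$ devices, and device $j$ can store $B_j$ nodes. The budgets are nonnegative integers with
$$\sum_jB_j\ge(1+\varepsilon)N,\qquad 0<\varepsilon\le1. \tag{1}$$

An *anchored cover* is a finite family of *patches*. Patch $i$ has a profile $\varphi_i:\mathcal V\to[0,1]$ with support $S_i\ne\mathcal V$, an anchor $c_i\in\mathcal V$, and a possibly empty core $V_i\subseteq\{\varphi_i=1\}$. The cores partition $\mathcal V$. We write $o(v)$ for the number of supports containing $v$.

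The cover *fits* if its patches can be assigned to devices so that the support sizes on device $j$ sum to at most $B_j$. Anchors need not be stored.

### B. Theoretical Basis

**Complexity Analysis.** The first theorem shows that splitting a graph need not make signals much rougher, nor create many low-frequency degrees of freedom. Products of functions are pointwise.

**Theorem 1.** *Assume (1). There are a number $1\le\beta\le C\varepsilon^{-1}\ln(2K/\varepsilon)$ and a list of at most $\lceil N\ln 2N\rceil$ anchored covers, each of which fits and has at most $15K/\varepsilon$ patches, such that a uniformly random member satisfies:*

*(a) $\mathbb E\,o(v)\le1+\varepsilon$ for every node $v$.*

*(b) For every $x\in\mathbb R^N$,*
$$\mathbb E\sum_i\mathcal D\big(\varphi_i\,(x-x_{c_i})\big)\le\beta\,\mathcal D(x).$$

*(c) For every $1\le k<N$, the blocks $L_{S_i}$ have in expectation at most $4k$ eigenvalues below $\lambda_{k+1}/2$ in total.*

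*The list can be computed in expected time polynomial in $N$ and $K$, in real arithmetic with Gaussian sampling and eigendecomposition as primitives.*

On the core $V_i$, the signal is the constant $x_{c_i}$ plus the function $\varphi_i(x-x_{c_i})$, which is supported on $S_i$. A patch therefore needs only an intercept and the low eigenvectors of its own block.

**Error Bound Analysis.** Let $\hat x$ be the communication-free estimator of Section III-D. Expectations are over the cover and the noise.

**Theorem 2.** *Assume (1). For every $x\in\mathbb R^N$,*
$$\mathbb E\|\hat x-x\|^2\le C\min_{1\le k\le N}\Big\{\frac{\beta\,\mathcal D(x)}{\lambda_{k+1}}+\sigma^2k\Big\}+\frac{C\sigma^2K}{\varepsilon}.$$
*Consequently, for all $\gamma\ge0$ simultaneously,*
$$\sup_{\mathcal D(x)\le\gamma}\mathbb E\|\hat x-x\|^2\le C\beta\,\mathcal R^*(\gamma)+C\sigma^2K/\varepsilon .$$

A similar bound holds when most nodes are unlabeled.

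**Corollary 1.** *Assume (1). Suppose instead that we observe $n$ independent pairs $(v,y)$, with $v$ uniform on $\mathcal V$, $|y|\le1$ and $\mathbb E[y\mid v]=x_v$. For each $1\le k<N$, there is a communication-free estimator on the same covers with*
$$\frac1N\,\mathbb E\|\hat x-x\|^2\le\frac{2\beta\,\mathcal D(x)}{N\lambda_{k+1}}+C\,\frac{k+K/\varepsilon}{n}.$$

**Convergence Analysis.** If devices may synchronize, repeated partitioning recovers the full-graph solution.

**Theorem 3.** *Assume (1) and let $Lx^*=b$. Run the synchronized iteration of Section III-D, drawing an independent cover in each round from the list constructed for Theorem 1. After $T$ rounds,*
$$\mathbb E\,\mathcal D(x^{(T)}-x^*)\le\Big(1-\frac1{4+6\beta}\Big)^T\mathcal D(x^{(0)}-x^*).$$

This includes label propagation and Tikhonov filtering, since a system with matrix $L+\operatorname{diag}(m)$, where $0\ne m\ge0$, is a Laplacian system with one extra node. The theorem bounds the number of rounds, not the volume sent per round.

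### C. Graph Partitioning

Set
$$q=\lceil4K/\varepsilon\rceil,\qquad\eta=\varepsilon/192,\qquad t=120\sqrt{\ln(q/\eta)} .$$
If $N\le q$, we use singleton patches, each anchored at its own node. Otherwise we proceed in three steps. The first two take a matrix $F$ with distinct rows $F_v$ and use the metric $\delta(u,v)=\|F_u-F_v\|$. The third chooses $F$.

**a) Anchored Bumps.** Let $R(v)$ be the smallest radius at which the closed ball around $v$ contains at least $N/q$ nodes. Scan the nodes by increasing $R$, and select a node if its ball shares no node with the balls already selected. Call the selected set $\mathcal A$.

Let $[r]=\min\{1,\max\{0,r\}\}$ and $\omega(r)=[\min\{r,1-r\}/\eta]$. A random bump $(g,c)$ is drawn as follows.

1. Draw $s$ uniformly from $\mathcal I=\bigcup_v\{r:0\le r-\ln R(v)\le1\}$, and put $\rho=e^s$.
2. Draw a centered Gaussian vector $\xi$ with covariance $\kappa(u,v)=e^{-\delta(u,v)^2/\rho^2}$.
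3. Let $c$ maximize $\xi$ over $\mathcal A$.
4. If more than $2N/q$ nodes have $\xi_v>t$, reject the draw by setting $g=0$. Otherwise set
$$g(v)=\underbrace{\omega(s-\ln R(v))}_{g^{\rm I}(v)}\ \underbrace{[\,t(\xi_v-t)/\eta\,]}_{g^{\rm II}(v)}\ \underbrace{[\,4-\delta(v,c)/\rho\,]}_{g^{\rm III}(v)} .$$

The three factors select a scale, make the support small, and keep it near the anchor.

**b) Subgraph Expansion.** Draw independent bumps $(g_i,c_i)$. Put $h_0=0$ and $h_i=\max_{j\le i}g_j$, and stop when $h_i\equiv1$. Define
$$\varphi_i=\min\{1,\ 2g_i,\ 2(1-h_{i-1})\}.$$
Node $v$ joins the core of the first $i$ with $g_i(v)\ge1/2$, and for that $i$ we have $\varphi_i(v)=1$.

Discard patches with empty support. While two patches share an anchor and each has at most $N/q$ nodes, merge them by taking the maximum of the profiles and the union of the cores.

**c) Reweighting.** For a cover, let $\theta_i=\varphi_i/\sum_j\varphi_j$. Let $\tilde L$ and $\tilde{\mathcal D}$ be the Laplacian and energy for the weights $w_{uv}(o(u)+o(v))$. Define $Q\succeq0$ by
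$$x^\top Qx=\sum_i\Big(\tilde{\mathcal D}\big(\varphi_i(x-x_{c_i})\big)+\tilde{\mathcal D}\big(\theta_i(x-x_{c_i})\big)\Big). \tag{2}$$
Let $\beta_0=C_0t^2/\eta$, with $C_0$ from Lemma 2, and let $L^{+/2}$ be the square root of the pseudoinverse of $L$. The *cost* of the cover is the $2N\times2N$ matrix
$$X=\frac{L^{+/2}QL^{+/2}}{\beta_0}\ \oplus\ \operatorname{diag}\Big(\frac{o(v)-1}{12\eta}\Big)\succeq0 .$$

Given the costs $X_1,\dots,X_{m-1}$ of the earlier covers, let $W_m$ be $\exp\big(\sum_{l<m}X_l/(8N)\big)$ normalized to trace one. Write
$$Y=\tfrac12W_m+\tfrac1{4N}I=Y_1\oplus Y_2 .$$
Run steps a) and b) with $F=L^{+/2}Y_1^{1/2}$, repeating until $\operatorname{tr}(YX)\le2$. The result is the $m$-th cover.

### D. Subgraph-level Local Training

For a patch with nonempty core, take the constant function and the $d$ lowest eigenvectors of $L_{S_i}$. Let $U_{i,d}$ be the span of their restrictions to $V_i$. The device chooses $d\in\{0,\dots,|S_i|\}$ to minimize
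$$\operatorname{dist}(y|_{V_i},U_{i,d})^2+6\sigma^2\dim U_{i,d}, \tag{3}$$
and sets $\hat x|_{V_i}$ to the projection of $y|_{V_i}$ on that space. It uses only its own block and the labels in its core.

One round of the synchronized iteration starts from the residual $r=b-Lx$. Each patch computes $u_i=\tilde L_{S_i}^{-1}\,r|_{S_i}$, extended by zero. This block is invertible because $\mathcal G$ is connected and $S_i\neq\mathcal V$. A coordinator minimizes $\frac12\mathcal D(u)-r^\top u$ over $\operatorname{span}\{\theta_i\}$, which has dimension at most $15K/\varepsilon$, and obtains $u_0$. The update is
$$x\leftarrow x+\tfrac12\Big(u_0+\sum_iu_i\Big).$$

### E. Putting it all together

**Algorithm 1: SALT**

*Input:* graph $\mathcal G$, budgets $B_j$, slack $\varepsilon$, noise level $\sigma$.

1. Build $M=\lceil N\ln2N\rceil$ covers as in Section III-C.
2. Choose one uniformly at random.
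3. Place each patch on any device that still has room.
4. On all devices in parallel, fit (3) and predict on the cores.

Lines 1–3 use neither the labels nor $\sigma$, so one placement serves many tasks.

## IV. Scalability Analysis

We now show that the dependence on $K$ cannot be improved. A *local scheme* stores at most $2N/K$ nodes on each device. The placement may be random, but it is independent of $y$. The prediction at $v$ may be any function of the whole graph and of all labels on the devices that store $v$. This includes averaging the predictions of overlapping subgraphs, as in [1].

**Theorem 4.** *Let $K\ge2$.*

*(a) On every graph with $N\ge K$, and for every $\gamma\ge0$, every local scheme has worst-case risk at least $\sigma^2K/12$ over $\{\mathcal D(x)\le\gamma\}$.*

*(b) On the hypercube of dimension $n=\lceil13\ln(4K^3)\rceil$, with $\gamma=2\sigma^2Kn$, we have $\mathcal R^*(\gamma)\le1001\,\sigma^2K$. Every local scheme has worst-case risk at least $\sigma^2Kn/464$ over the same class.*

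For budgets $\lfloor2N/K\rfloor$ and $N\ge2K$, Theorem 2 applies with $\varepsilon=1/2$. The largest possible ratio between the best local risk and $\mathcal R^*(\gamma)+\sigma^2K$ is therefore $\Theta(\log K)$. It follows that the order $\log K$ in Theorem 1 is also optimal.

## V. Conclusion

For Laplacian-smooth signals and fixed memory slack, training on $K$ isolated subgraphs costs a worst-case factor $\Theta(\log K)$ in risk, beyond $O(1)$ parameters per device. No small cut is required. It remains open whether one deterministic cover can serve all signals equally well, and whether the covers can be built in nearly linear time.

## References

[1] Z. Xue, Y. Yang, M. Yang, R. Marculescu. SUGAR: Efficient subgraph-level training via resource-aware graph partitioning. arXiv:2202.00075.

[2] W.-L. Chiang et al. Cluster-GCN. KDD, 2019.

[3] M. Ramezani et al. Learn locally, correct globally. ICLR, 2022.

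[4] K. Cao et al. Communication-free distributed GNN training with vertex cut. arXiv:2308.03209.

[5] C. Xu, C. Siebenbrunner, L. Bindschaedler. Grappa: Gradient-only communication for scalable graph neural network training. arXiv:2602.01872.

[6] R. Tandon, S. Si, P. Ravikumar, I. Dhillon. Kernel ridge regression via partitioning. arXiv:1608.01976.

[7] N. Mücke. Reducing training time by efficient localized kernel regression. arXiv:1707.03220.

[8] L. Carratino, S. Vigogna, D. Calandriello, L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. arXiv:2106.12231.

[9] Y. Pilavcı, P.-O. Amblard, S. Barthelmé, N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450.

[10] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

[11] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. arXiv:1301.5584.

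[12] N. Bansal et al. Min-max graph partitioning and small set expansion. SIAM J. Comput., 2014.

[13] K. Makarychev, Y. Makarychev, L. Shan, A. Vijayaraghavan. Higher-order Cheeger inequality for partitioning with buffers. SODA, 2024.

[14] T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. ESA, 2006.

[15] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. Invent. Math., 2005.

[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[17] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM, 2016.

[18] A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory.* Springer, 2005.

[19] N. Spillane et al. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. Numer. Math., 2014.

[20] L. Birgé, P. Massart. Gaussian model selection. J. Eur. Math. Soc., 2001.

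[21] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. J. Comput. Syst. Sci., 2002.

[22] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

## Appendix I. Theoretical Analysis

We analyze one bump (Lemma 1), then one cover (Lemma 2), and finally the list (Theorem 1).

### A. Notations

In Lemmas 1 and 2, $N>q$ and $F$ has distinct rows. For a fixed pair $u,v$, write $\Delta f=f(u)-f(v)$ and $\delta=\delta(u,v)$. We use three facts about the radii.

- $R$ is positive because $N/q>1$, and $|\Delta R|\le\delta$ by the triangle inequality.
- Fewer than $N/q$ nodes lie at distance less than $R(v)$ from $v$.
- We have $|\mathcal A|\le q$, since the selected balls are disjoint. Each $v$ is within $2R(v)$ of $\mathcal A$, since its ball meets a selected ball of no larger radius.

Let $\bar\Phi$ be the standard Gaussian tail, $p_0=\bar\Phi(t)$ and $p=p_0/|\mathcal I|$.

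### B. A Single Bump

**Lemma 1.** *For all nodes $u,v$:*

1. *$|\operatorname{supp}g|\le2N/q$, and $g(v)>0$ implies $\delta(v,c)\le11R(v)$.*
2. *$(1-6\eta)p\le\mathbb P(g(v)=1)\le\mathbb P(g(v)>0)\le p$.*
3. *$R(v)^2\,\mathbb E(\Delta g)^2\le84\,p\,t^2\delta^2/\eta$.*

*Proof.* If $g^{\rm I}(v)>0$, then $\rho/e<R(v)<\rho$. Part 1 follows from the rejection rule and $4e<11$. The upper bound in part 2 holds because $g(v)>0$ requires that $s$ lie in an interval of length one and that $\xi_v>t$.

For the lower bound, fix $s$ with $g^{\rm I}(v)=1$. Such $s$ form an interval of length $1-2\eta$. Condition on $\xi_v>t$. There are three ways to have $g(v)<1$.

*The threshold factor is below one.* The Gaussian density at $t\ge1$ is at most $2tp_0$. Hence
$$\mathbb P(t<\xi_v<t+\eta/t)\le2\eta p_0, \tag{4}$$
so the conditional probability is at most $2\eta$.

*The draw is rejected.* If $\delta(a,v)\ge R(v)$, then $\kappa(a,v)\le\exp(-e^{-2})\le7/8$. Since $\bar\Phi(r)e^{r^2/2}$ is decreasing,
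$$\mathbb P(\xi_a>t,\ \xi_v>t)\le\mathbb P(\xi_a+\xi_v>2t)\le\bar\Phi\big(t\sqrt{16/15}\big)\le p_0e^{-t^2/30}.$$
Rejection requires more than $N/q$ such nodes $a$ to exceed $t$. By Markov's inequality, its conditional probability is at most $qe^{-t^2/30}\le\eta$.

*The anchor is farther than $3\rho$.* Some $a_0\in\mathcal A$ has $\delta(v,a_0)\le2\rho$. Let $a\in\mathcal A$ have $\delta(v,a)>3\rho$. Given the value of $\xi_v$, the difference $\xi_{a_0}-\xi_a$ is Gaussian, with mean at least $(e^{-4}-e^{-9})t\ge t/60$ and variance at most $2$. A union bound gives conditional probability at most $qe^{-t^2/14400}=\eta$.

Thus $\mathbb P(g(v)=1)\ge(1-2\eta)(1-4\eta)p$, which proves part 2.

If $\delta\ge R(v)/2$, part 3 follows from $\mathbb E(\Delta g)^2\le2p$. Otherwise $R(u)\ge R(v)/2$ and $|\Delta\ln R|\le2\delta/R(v)$. We use
$$|\Delta g|\le|\Delta g^{\rm I}|\,g^{\rm II}(v)+g^{\rm I}(u)\,|\Delta g^{\rm II}|+g^{\rm I}(u)\,g^{\rm II}(u)\,|\Delta g^{\rm III}|. \tag{5}$$

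Since $\int(\omega')^2=2/\eta$, the first term has second moment at most $8p\delta^2/(\eta R(v)^2)$. In the other two terms we may assume $\rho>R(u)\ge R(v)/2$. The third therefore has second moment at most $4p\delta^2/R(v)^2$.

For the second term, fix $s$ and expand $\psi(r)=[t(r-t)/\eta]$ in orthonormal Hermite polynomials, with coefficients $\hat\psi_j$. Writing $\kappa=\kappa(u,v)$ and using (4),
$$\mathbb E(\Delta g^{\rm II})^2=2\sum_j(1-\kappa^j)\hat\psi_j^2\le2(1-\kappa)\,\mathbb E\,\psi'(\xi_v)^2\le\frac{4t^2p_0\delta^2}{\eta\rho^2}.$$
Averaging over $s$, the second term has second moment at most $16pt^2\delta^2/(\eta R(v)^2)$. Squaring (5) gives the constant $3(8+16+4)=84$. ∎

### C. A Single Cover

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the cover of step b) satisfies*
$$\mathbb E\,o(v)\le1+12\eta\quad\text{for all }v,\qquad\mathbb E\operatorname{tr}(F^\top QF)\le\frac{C_0t^2}{\eta}\operatorname{tr}(F^\top LF).$$

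*Proof.* Before merging, $o(v)$ counts the indices with $g_i(v)>0$ and $h_{i-1}(v)<1$. Its mean is
$$\frac{\mathbb P(g(v)>0)}{\mathbb P(g(v)=1)}\le\frac1{1-6\eta}\le1+12\eta .$$
Merging does not increase $o(v)$. It also preserves part 1 of Lemma 1 for the profiles.

Fix an edge $uv$, and put $\bar o=o(u)+o(v)$ and $J=\sum_i|\Delta\varphi_i|$. Regard the sequence of bumps as infinite. Call a draw *relevant* if it is positive at $u$ or at $v$, which has probability between $p/2$ and $2p$. The relevant draws $g'_1,g'_2,\dots$ are independent and identically distributed. Each equals $1$ at a given endpoint with probability at least $1/4$.

Let $\nu$ be the number of relevant draws until both endpoints have received the value $1$. Then $\mathbb P(\nu>j)\le2(3/4)^j$. Only these $\nu$ draws produce profiles that are nonzero at $u$ or $v$. Before merging, each such profile has $|\Delta\varphi_i|\le2\max_{j\le\nu}|\Delta g'_j|$. Merging increases neither $\bar o$ nor $J$, so
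$$\bar o\le2\nu,\qquad\bar oJ^2\le8\nu^3\sum_{j\le\nu}(\Delta g'_j)^2 .$$

The event $\{\nu\ge j\}$ depends only on the draws before the $j$-th. Also $\nu\le j+\nu_j$, where $\nu_j$ is the same count restarted after the $j$-th draw. By independence,
$$\mathbb E\,\bar oJ^2\le8\,\mathbb E(\Delta g'_1)^2\sum_{j\ge1}\mathbb P(\nu\ge j)\,\mathbb E(j+\nu)^3\le\frac Cp\,\mathbb E(\Delta g)^2. \tag{6}$$

Let $Z=\sum_j\varphi_j\ge1$. The identity $\Delta\theta_i=(\Delta\varphi_i-\theta_i(v)\Delta Z)/Z(u)$ gives $\sum_i|\Delta\theta_i|\le2J$.

Now let $f_i$ be $\varphi_i$ or $\theta_i$, and put $\bar R=\max\{R(u),R(v)\}$. At most $\bar o$ patches meet the edge. For such a patch, name the endpoints so that $v\in S_i$. Then
$$\Delta\big(f_i(F-F_{c_i})\big)=f_i(u)\,\Delta F+(\Delta f_i)(F_v-F_{c_i}),$$
and this vector has norm at most $\delta+11\bar R|\Delta f_i|$.

By (2), the edge contributes at most $Cw_{uv}(\bar o^2\delta^2+\bar R^2\bar oJ^2)$ to $\operatorname{tr}(F^\top QF)$. We have $\mathbb E\,\bar o^2\le C$. By (6) and part 3 of Lemma 1, applied at the endpoint of larger radius, the expected contribution is at most $Cw_{uv}t^2\delta^2/\eta$. Summing over edges completes the proof. ∎

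### D. Proof of Theorem 1

We prove (b) in the stronger form
$$\mathbb E\,Q\preceq\beta L,\qquad\beta=16\beta_0\le C\varepsilon^{-1}\ln(2K/\varepsilon). \tag{7}$$
If $N\le q$, the singleton cover fits, has at most $q$ patches, and has $Q=0$ and $o\equiv1$. Only (c) then remains, and its proof below applies. Assume $N>q$.

*Acceptance.* Since $Y_1\succ0$ and $\mathcal G$ is connected, $F=L^{+/2}Y_1^{1/2}$ has distinct rows. Also $\operatorname{tr}(F^\top LF)\le\operatorname{tr}Y_1$. Lemma 2 gives $\mathbb E\operatorname{tr}(YX)\le\operatorname{tr}Y=1$, so each trial succeeds with probability at least $1/2$. An accepted cover satisfies
$$\operatorname{tr}(W_mX_m)\le4,\qquad\operatorname{tr}X_m\le8N. \tag{8}$$

*Budgets.* By (8), $\sum_i|S_i|\le N+96\eta N=(1+\varepsilon/2)N$. Each anchor has at most one patch of size at most $N/q$, and there are at most $2q$ larger patches. The number of patches is thus at most $3q\le15K/\varepsilon$.

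Place the patches one at a time. If some patch fitted nowhere, each device $j$ would already hold more than $B_j-2N/q$ nodes. The total load would exceed $(1+\varepsilon)N-2KN/q\ge(1+\varepsilon/2)N$, a contradiction.

*Parts (a) and (b).* Let $A_m=X_m/(8N)$. By (8), $0\preceq A_m\preceq I$, so $e^{A_m}\preceq I+2A_m$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and (8) give
$$\operatorname{tr}\exp\sum_{l\le m}A_l\le\Big(1+\frac1N\Big)\operatorname{tr}\exp\sum_{l<m}A_l .$$
Hence $\lambda_{\max}(\sum_{l\le M}A_l)\le\ln2N+M/N$. For $M=\lceil N\ln2N\rceil$, this yields $\frac1M\sum_lX_l\preceq16I$. The second block gives (a). The first gives (7), because every $Q$ vanishes on constants.

*Part (c).* Let $P$ project onto the first $k$ eigenvectors of $L$. Take a unit eigenvector $z$ of $L_S$ with eigenvalue below $\lambda_{k+1}/2$, and extend it by zero. Then
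$$\|(I-P)z\|^2\le\mathcal D(z)/\lambda_{k+1}<1/2,$$
so $z^\top Pz>1/2$. Summing over orthonormal eigenvectors shows that there are at most $2\sum_{v\in S}P_{vv}$ of them. The total over all patches is at most $2\sum_vo(v)P_{vv}$, whose mean is at most $4k$.

*Running time.* A cover needs at most $2N/p$ bumps in expectation. We have $|\mathcal I|\le N$, $q<N$ and $\eta\ge1/(48q)$, so $1/p$ is polynomial in $N$. All other steps take polynomial time. ∎

## Appendix II. Proofs of Theorem 2 and Corollary 1

Fix $k<N$. Let $d_i$ count the eigenvalues of $L_{S_i}$ below $\lambda_{k+1}/2$, and write $U_i=U_{i,d_i}$. Put $z_i=\varphi_i(x-x_{c_i})$, so that $x=x_{c_i}+z_i$ on $V_i$. Truncating the expansion of $z_i$ in eigenvectors of $L_{S_i}$ gives
$$\operatorname{dist}(x|_{V_i},U_i)^2\le2\mathcal D(z_i)/\lambda_{k+1}.$$
By Theorem 1,
$$\mathbb E\sum_i\operatorname{dist}(x|_{V_i},U_i)^2\le\frac{2\beta\,\mathcal D(x)}{\lambda_{k+1}},\qquad\mathbb E\sum_i\dim U_i\le4k+\frac{15K}\varepsilon. \tag{9}$$
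For $k=N$, take $d_i=|S_i|$. The distances vanish and the dimensions sum to $N$, so (9) still holds.

*Proof of Theorem 2.* We use the model selection theorem of Birgé and Massart [20] in the following case. For a nested family of nonzero subspaces, projection with the penalty $6\sigma^2\dim U$ has risk at most
$$C\min_U\{\operatorname{dist}(x,U)^2+\sigma^2\dim U\}.$$
Apply this on each nonempty core, conditionally on the cover. Summing and using (9) proves the first claim.

For the second claim, we repeat the classical lower bound for ellipsoids. Let $k\le N$ be the largest index with $\sigma^2k\lambda_k\le\gamma$. Let $f_1,\dots,f_k$ be the first orthonormal eigenvectors of $L$. Every signal $\sum_{j\le k}\pm\sigma f_j$ has energy at most $\gamma$.

Under independent uniform signs, the Bayes risk is $c_0\sigma^2k$, where $c_0>0$ is the Bayes risk for one sign in unit Gaussian noise. Thus $\mathcal R^*(\gamma)\ge c_0\sigma^2k$. Maximality of $k$ gives $\gamma/\lambda_{k+1}\le2\sigma^2k$. Substituting this $k$ in the first claim completes the proof. ∎

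*Proof of Corollary 1.* For a linear class of dimension $d\ge1$ and labels in $[-1,1]$, the estimator of Forster and Warmuth [21] has expected excess squared loss at most $Cd/(n'+1)$ after $n'$ independent samples from any distribution.

Run it with the class $U_i$ on the $n_i$ samples that fall in a nonempty core $V_i$. Since $n_i$ is binomial with success probability $|V_i|/N$,
$$\frac{|V_i|}N\,\mathbb E\frac1{n_i+1}\le\frac1{n+1}.$$
Sum over the cores and apply (9). ∎

## Appendix III. Proof of Theorem 3

Let $e=x^*-x$, so that $r=Le$. If $\mathcal D(e)=0$, the update keeps it zero. Assume $\mathcal D(e)>0$.

At most $o(u)+o(v)$ patches meet an edge $uv$. For functions $z_i$ supported on $S_i$, Cauchy–Schwarz therefore gives
$$\mathcal D\Big(\sum_iz_i\Big)\le\sum_i\tilde{\mathcal D}(z_i). \tag{10}$$

By construction, $r^\top z=u_i^\top\tilde Lz$ for $z$ supported on $S_i$, and $r^\top z=u_0^\top Lz$ for $z\in\operatorname{span}\{\theta_i\}$. Put $\bar u=u_0+\sum_iu_i$ and
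$$\Gamma=r^\top\bar u=\mathcal D(u_0)+\sum_i\tilde{\mathcal D}(u_i).$$
By (10), $\mathcal D(\bar u)\le2\Gamma$. Hence
$$\mathcal D(e-\bar u/2)=\mathcal D(e)-\Gamma+\mathcal D(\bar u)/4\le\mathcal D(e)-\Gamma/2. \tag{11}$$

Write $e=z_0+\sum_iz_i$, where $z_i=\theta_i(e-e_{c_i})$ and $z_0=\sum_ie_{c_i}\theta_i$. By (2), $\sum_i\tilde{\mathcal D}(z_i)\le e^\top Qe$. By (10), $\mathcal D(z_0)\le2\mathcal D(e)+2e^\top Qe$. Another application of Cauchy–Schwarz gives
$$\mathcal D(e)^2=\Big(u_0^\top Lz_0+\sum_iu_i^\top\tilde Lz_i\Big)^2\le\Gamma\,\big(2\mathcal D(e)+3e^\top Qe\big).$$

The cover is independent of $e$. Jensen's inequality and (7) yield $\mathbb E[\Gamma\mid e]\ge\mathcal D(e)/(2+3\beta)$. Insert this in (11) and iterate. ∎

## Appendix IV. Proof of Theorem 4

We bound Bayes risks under fixed priors, so we may condition on the randomness of the scheme. Total storage is at most $2N$, so at least $N/2$ nodes lie on at most three devices. The prediction at such a node depends on the labels in a *view* $T$, the union of at most three stored sets. There are at most $K^3$ views, and each has $|T|\le6N/K$.

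Suppose $x_v=\langle a,\chi_v\rangle$ for fixed vectors $\chi_v$. Let the coordinates of $a$ be independent, with density $\tau^{-1}\cos^2(\pi a_j/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. The van Trees inequality [22] states that, for any estimator based on $T$ and any $h\neq0$,
$$\mathbb E(\hat x_v-x_v)^2\ge\frac{\langle h,\chi_v\rangle^2}{\pi^2\|h\|^2/\tau^2+\sum_{u\in T}\langle h,\chi_u\rangle^2/\sigma^2}. \tag{12}$$

*(a)* Take the scalars $\chi_v=h=1$, so that $\mathcal D(x)=0$. Sum (12) over the nodes above and let $\tau\to\infty$. The bound is $(N/2)\cdot\sigma^2K/(6N)=\sigma^2K/12$.

*(b)* Take $\mathcal V=\{-1,1\}^n$, $\chi_v=v$ and $\tau^2=\sigma^2K/N$. Then $\mathcal D(x)=2N\|a\|^2\le\gamma$.

For a view $T$, let $\Pi_T$ project onto the top $\lfloor n/8\rfloor$ eigenvectors of $\sum_{u\in T}uu^\top$. This matrix has trace $n|T|$, so its remaining eigenvalues are at most $8|T|\le48N/K$. With $h=(I-\Pi_T)v$, inequality (12) gives
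$$\mathbb E(\hat x_v-x_v)^2\ge\tau^2\|(I-\Pi_T)v\|^2/58. \tag{13}$$

Let $v$ be uniform on the cube and let $\zeta$ be a standard Gaussian vector. Using $\cosh r\le e^{r^2/2}$,
$$\mathbb E\,e^{\|\Pi_Tv\|^2/4}=\mathbb E\,e^{\langle\Pi_T\zeta,v\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi_T\zeta\|^2/4}\le2^{n/16}.$$
The fraction of nodes with $\|\Pi_Tv\|^2>n/2$ is thus at most $2^{n/16}e^{-n/8}\le e^{-n/13}$. Over all views, these exceptional nodes number at most $K^3e^{-n/13}N\le N/4$.

At least $N/4$ nodes therefore have Bayes error at least $\tau^2n/116$ by (13). Their total is $\sigma^2Kn/464$.

Finally, the hypercube has eigenvalue $2j$ with multiplicity $\binom nj$. Let $k=\sum_{j\le n/1000}\binom nj$. The entropy bound for binomial sums and $n\le67\ln K$ give $k\le e^{0.008n}\le K$. Also $\lambda_{k+1}\ge n/500$. Projecting $y$ onto the first $k$ eigenvectors has risk at most $\sigma^2k+\gamma/\lambda_{k+1}\le1001\,\sigma^2K$. ∎
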